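\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\Oe}{\OPT_{\mathrm{edg}}}
\newcommand{\Oc}{\OPT_{\mathrm{cld}}}
\newcommand{\cC}{\mathcal{C}}

\title{Tight Speed Bounds for Online Carbon Aware Scheduling\\ of Edge Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge server can lower its emissions by holding work back for cleaner hours, but later jobs may need those same hours. Chen, Dabas, Khuller and Rivkin recently gave an exact algorithm for preemptive carbon-aware scheduling on one edge server, and an approximation scheme when jobs may be sent to a cloud. Both need the whole workload in advance. We determine how much extra speed it takes to remove this assumption. The carbon cost is known and is charged per unit of work, each job is revealed on release together with its effective deadline, and the benchmark is the unit-speed offline optimum.

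For edge-only instances with carbon costs $c_0<\dots<c_k$, the least speed at which an online algorithm matches the optimum is exactly
\[
1+\max_m\sum_{i>m}\frac{c_i-c_{i-1}}{c_i-c_m}.
\]
For costs in $[1,\rho]$, the least speed that gives competitive ratio $\alpha>1$ is within an additive $1$ of $\frac1x\ln\frac{\alpha\rho-1}{\alpha-1}$, where $x>1$ solves $e^{x-1}=\alpha x$. At a fixed speed $s$ the best ratio is $\Theta(\rho^{1/\lfloor s\rfloor})$. With a cloud that charges at most $\rho\geq2$ per unit of work, speed $\Theta(\log(\rho/\varepsilon))$ is necessary and sufficient for ratio $1+\varepsilon\leq2$. The lower bounds are unconditional and hold for randomized algorithms on unit jobs with a common deadline. The algorithms are deterministic and allow arbitrary precedence constraints.
\end{abstract}

\section{Introduction}

The carbon emitted by a computation depends on the hour at which it runs. A scheduler that wants to exploit this must anticipate two things:
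\begin{enumerate}
\item The grid: how clean will each of the coming hours be?
\item The workload: which jobs will compete for the clean hours?
\end{enumerate}
The recent algorithms of Chen, Dabas, Khuller and Rivkin~\cite{CDKR} assume that both are known. They minimize the carbon cost of preemptive jobs with release times, deadlines and precedence constraints on one edge server, and come within a factor $1+\varepsilon$ of the optimum when jobs may be outsourced. We keep the first assumption and drop the second.

{\bf Why drop this assumption?} Carbon intensity is forecast a day ahead, while an edge server typically learns of a request only when it is made. The usual protection against unknown demand is spare capacity. An operator should therefore know how much spare capacity it takes to recover the offline savings.

{\bf Informal Problem Formulation:} Jobs arrive over time and must all meet their deadlines. The online server is $s$ times as fast as the offline one, but emits the same carbon for a unit of work done at a given time. We ask for the least $s$ at which it can match the offline optimum, or come within a given factor of it.

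{\bf Problem Motivation:} The experiments in~\cite{CDKR} use carbon costs $0$, $1$ and $2$. Take three unit slots with costs $1,2,0$, in that order. At the start of each slot a unit job may arrive, due at the end of the third slot. After one job the optimum is $0$, so an algorithm that matches it must idle in the first slot. After two jobs the optimum is $1$, so it can do at most half a unit of work in the second slot. A third job now leaves $5/2$ units for the last slot. Speed $5/2$ is therefore necessary. We show that it is also sufficient, for every feasible workload with these three costs.

\subsection{Problem Definition and Notations}

We use the model of~\cite{CDKR}. There are jobs $1,\dots,n$, a precedence order $\prec$, and a piecewise-constant carbon cost $c(t)\geq0$ on a bounded horizon. Job $j$ has size $p_j>0$, release time $r_j$ and deadline $d_j$. Let $P=\sum_jp_j$. Preemption is free. If $i\prec j$, then $i$ must finish before $j$ starts. A schedule that works at rate $z(t)$ pays $\int c(t)z(t)\,dt$. There are two variants.
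\begin{enumerate}
\item In the \emph{edge-only} problem, all jobs run on the server.
\item In the \emph{cloud-outsourcing} problem, job $j$ may instead be executed in the cloud, whole and instantaneously, at cost $\kappa_j$. Its timing and precedence constraints still apply.
\end{enumerate}
We consider only instances that are feasible at rate at most $1$, and write $\Oe$ and $\Oc$ for the optimal offline costs at that rate.

\begin{defn}[Effective windows]
Let $R_j=\max_{i\preceq j}r_i$ and $D_j=\min_{j\preceq i}d_i$. Any feasible schedule processes $j$ only in $W_j=[R_j,D_j)$. We number the jobs by nondecreasing $R_j$, breaking ties in topological order.
\end{defn}

\begin{defn}[Online algorithms]\label{def:online}
An online algorithm knows $c$ from the start. It learns of job $j$ at time $R_j$, together with $p_j$, $D_j$, the predecessors of $j$ and, if applicable, $\kappa_j$. It has \emph{speed} $s\geq1$ if it always works at a rate in $[0,s]$. It is \emph{$\alpha$-competitive} if it always satisfies all constraints and, on each instance, its cost $\ALG$ is at most $\alpha$ times the unit-speed optimum. For a randomized algorithm we use the expected cost.
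\end{defn}

Effective deadlines are available whenever each connected workflow is submitted as a whole. Some such assumption is needed even for feasibility. Release $n>2s$ unit jobs with distant deadlines at time $0$. At time $1$, give the least processed one an unannounced successor of size $1/n$ that is due at $1+1/n$. The instance is feasible offline, but speed $s$ cannot save it online.

\subsection{Related Work}

Offline, Penn and Raviv~\cite{PR} solved the edge-only problem for independent jobs, and Chen et al.~\cite{CDKR} added precedence constraints and the cloud. Cendrier et al.~\cite{Cendrier} consider online arrivals at edge servers and evaluate carbon-aware heuristics by simulation. Lechowicz et al.~\cite{Lechowicz} study the opposite uncertainty, with known work and unknown carbon costs. Bostandoost et al.~\cite{Bostandoost} allow online arrivals and time-varying costs, but maximize welfare and may decline jobs. We know of no earlier bounds on the trade-off between speed and carbon cost in our model.

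Comparing a faster online server with a slower offline one is the approach of Kalyanasundaram and Pruhs~\cite{KP}. The closest results concern overloaded servers that maximize the value of the work they do. Koo et al.~\cite{Koo} match the optimum with a number of processors logarithmic in the spread of value densities, using earliest-deadline-first (EDF) queues with admission control. Chrobak et al.~\cite{Chrobak} show that no constant speed matches the optimum when partial work earns partial value. In these problems the weights belong to jobs. In ours they belong to times, and every job must be completed.

Several of our ingredients are borrowed. Our lanes are EDF queues like those of~\cite{Koo}. An adversary that raises prices and may stop at any moment is familiar from one-way trading~\cite{EFKT}. The sum in Theorem~\ref{thm:exact} has the same form as the bound of Ball and Queyranne~\cite{BQ} for selling one resource in several fare classes. Prices that grow exponentially with load come from Awerbuch, Azar and Plotkin~\cite{AAP} and the online primal--dual method~\cite{BN}, and Section~\ref{sec:cloud} adapts that method.

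\subsection{Key Results}

All statements refer to the model of Definition~\ref{def:online}. We first find the exact speed at which the edge-only guarantee of~\cite{CDKR} can be achieved online.

\begin{thm}\label{thm:exact}
Let $\cC=\{c_0,\dots,c_k\}$ with $0\leq c_0<\dots<c_k$, and let
\[
s^*(\cC)=1+\max_{0\leq m\leq k}\ \sum_{i=m+1}^{k}\frac{c_i-c_{i-1}}{c_i-c_m}.
\]
For edge-only instances with carbon costs in $\cC$, there is a deterministic $1$-competitive algorithm of speed $s^*(\cC)$. No algorithm of smaller speed is $1$-competitive, even with randomization.
\end{thm}

Thus two carbon levels need speed exactly $2$, and $k+1$ equally spaced levels need speed exactly $1+\sum_{i=1}^k1/i$. In particular, no finite speed matches the optimum for all carbon functions with values in $[1,\rho]$, however close $\rho>1$ is to $1$. We therefore turn to approximation.

\begin{thm}\label{thm:approx}
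Let $\alpha>1$ and $\rho>1$. Let $x>1$ be the solution of $e^{x-1}=\alpha x$, and put
\[
\sigma(\alpha,\rho)=\frac1x\,\ln\frac{\alpha\rho-1}{\alpha-1}.
\]
For edge-only instances with carbon costs in $[1,\rho]$, every $\alpha$-competitive algorithm, even a randomized one, has speed greater than $\sigma(\alpha,\rho)-1$. There is a deterministic $\alpha$-competitive algorithm of speed $\sigma(\alpha,\rho)+1$.
\end{thm}

For $\alpha=2$ we have $x\approx2.678$. So when $\rho=10$, speed $2.1$ keeps emissions within twice the optimum. For $\rho\geq2$ and $\varepsilon\to0$, the speed required for ratio $1+\varepsilon$ is $(1+o(1))\ln(\rho/\varepsilon)$.

At a fixed speed, the order of growth of the best ratio improves only at the integers. Below speed $2$ it is linear in $\rho$, just as for a scheduler that ignores carbon.

\begin{cor}\label{cor:fixed}
Let $s\geq1$, $k=\lfloor s\rfloor$ and $\rho>1$. For edge-only instances with carbon costs in $[1,\rho]$, the best competitive ratio at speed $s$, with or without randomization, lies between $\frac{k+1-s}{k}\rho^{1/k}$ and $\rho^{1/k}$.
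\end{cor}

Finally, we determine up to a constant factor the speed needed for the guarantee of the approximation scheme in~\cite{CDKR}, when cloud prices are bounded.

\begin{thm}\label{thm:cloud}
Let $0<\varepsilon\leq1$ and $\rho\geq2$. Consider cloud-outsourcing instances with carbon costs in $[1,\rho]$ and $0\leq\kappa_j\leq\rho p_j$. Every $(1+\varepsilon)$-competitive algorithm, even a randomized one, has speed greater than $\sigma(1+\varepsilon,\rho)-2$. There is a deterministic one of speed $(1+\varepsilon/3)\log_2(36\rho/\varepsilon^2)$. The required speed is therefore $\Theta(\log(\rho/\varepsilon))$.
\end{thm}

\subsection{Organization of the paper}

Sections~\ref{sec:exact}, \ref{sec:approx} and~\ref{sec:cloud} give the algorithms for Theorems~\ref{thm:exact}, \ref{thm:approx} and~\ref{thm:cloud}, respectively. Section~\ref{sec:lower} derives all the lower bounds from one family of instances and proves Corollary~\ref{cor:fixed}.

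\section{Matching the optimum on a single edge server}\label{sec:exact}

Let $v(t)\geq0$ be piecewise constant. We say that amounts $q_j\geq0$ \emph{fit} $v$ if $q_j$ units of each job $j$ can be processed within $W_j$, at total rate at most $v(t)$. Precedence is ignored here, and jobs may share the server. We use a classical criterion~\cite{Horn}.

\begin{lem}\label{lem:edf}
The amounts $q_j$ fit $v$ if and only if
\begin{equation}\label{eq:fit}
\sum_{j:\,W_j\subseteq I}q_j\leq\int_Iv(t)\,dt
\end{equation}
for every interval $I$ of the form $[R_i,D_{i'})$. In that case EDF, run at rate $v$, meets all deadlines.
\end{lem}

\begin{proof}
Necessity is clear. Suppose EDF misses a deadline $d$, and consider only work due by $d$. Let $r<d$ be the last release time of such work at which none of it was pending from before. Throughout $[r,d)$, EDF works at full rate on jobs with windows inside $[r,d)$ and does not finish them. So~\eqref{eq:fit} fails.
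\end{proof}

A \emph{lane} is a simulated EDF server with its own rate function. On arrival, a job is divided among lanes, and every part keeps the window $W_j$. To run a lane at time $t$ we need to know only its rate at that time.

\subsection{Restoring precedence constraints online}

The following is an online form of the post-processing step in~\cite{CDKR}. It lets us ignore precedence in all three algorithms.

\begin{lem}\label{lem:prec}
Suppose an online algorithm outsources some jobs on arrival and processes the rest within their effective windows, ignoring precedence and possibly sharing the server. It can be converted into an online algorithm that runs one job at a time and respects precedence, with no greater speed or cost.
\end{lem}

\begin{proof}
Simulate the algorithm, and let $z(t)$ be its total rate. Run the local jobs by EDF on the deadlines $D_j$ at rate $z(t)$, breaking ties by index. Their sizes fit $z$, so all deadlines are met, at no greater cost. If $i\prec j$, then $R_i\leq R_j$, $D_i\leq D_j$ and $i<j$. Hence a local job never runs while a local ancestor is unfinished.

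Execute a cloud job $j$ at the first time at or after $R_j$ when all its local ancestors are finished. This time is at most $D_j$. Every descendant of $j$ has an effective release time at least $R_j$ and waits for the same ancestors, so it does not start earlier.
\end{proof}

\subsection{A cascade of lanes}

Let $G_i=\{t:c(t)\leq c_i\}$ and $\Delta_i=c_{i+1}-c_i$. We use lanes $0,\dots,k$. Lane $k$ has rate $v_k\equiv1$, and lane $i<k$ has rate
\[
v_i(t)=\begin{cases}\dfrac{\Delta_i}{c_{i+1}-c(t)},&t\in G_i,\\[2mm]0,&t\notin G_i.\end{cases}
\]
When a job arrives, give lane $0$ as much of it as possible, subject to~\eqref{eq:fit} for all the amounts that lane has ever received. Offer the rest to lane $1$ in the same way, and so on. Lane $k$ can always take what is left, because the whole instance is feasible at unit speed. By Lemma~\ref{lem:edf}, every deadline is met.

At a time with $c(t)=c_m$, the rates add up to $1+\sum_{i=m}^{k-1}\Delta_i/(c_{i+1}-c_m)\leq s^*(\cC)$. It remains to bound the cost. The idea is that a job overflows lane $i$ only where the lane is full, and a full lane has made use of the times cheaper than $c_i$. The rates are chosen so that
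\begin{equation}\label{eq:balance}
\Delta_i\,(1-v_i(t))=(c_i-c(t))\,v_i(t)\qquad\text{for }i<k\text{ and }t\in G_i.
\end{equation}

\begin{lem}\label{lem:cascade}
The cascade has cost at most $\Oe$.
\end{lem}

\begin{proof}
Fix $i<k$. Let $O_i$ be the total work given to lanes above $i$. Call an interval \emph{tight} if~\eqref{eq:fit} is an equality for the final amounts in lane $i$, and let $T_i$ be the union of the tight intervals. On a tight interval the lane must work at full rate, and only on jobs whose windows lie in that interval.

If job $j$ passes work beyond lane $i$, then some interval containing $W_j$ has reached equality, and it stays tight. So $W_j\subseteq T_i$. The jobs with windows inside $T_i$ therefore have total size at least $O_i+\int_{T_i}v_i$.

Let $X_i$ be the work that an optimal unit-speed schedule does outside $G_i$. That schedule does at most $|T_i\cap G_i|$ units of work inside $T_i\cap G_i$. Hence $X_i\geq O_i-\int_{T_i\cap G_i}(1-v_i)$, and by~\eqref{eq:balance},
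\begin{equation}\label{eq:level}
\Delta_iX_i\geq\Delta_iO_i-\int_{T_i\cap G_i}(c_i-c)\,v_i.
\end{equation}

Now let $A_i$ be the total work of lane $i$ and $z_i(t)$ its actual rate. Lane $i$ works only in $G_i$, so $(c_i-c)z_i\geq0$ everywhere. Thus
\begin{align*}
\ALG&=\sum_{i=0}^kc_iA_i-\sum_{i=0}^k\int(c_i-c)\,z_i\\
&\leq c_0P+\sum_{i<k}\Delta_iO_i-\sum_{i<k}\int_{T_i\cap G_i}(c_i-c)\,v_i\\
&\leq c_0P+\sum_{i<k}\Delta_iX_i=\Oe,
\end{align*}
where the last inequality is~\eqref{eq:level}.
\end{proof}

Lemmas~\ref{lem:prec} and~\ref{lem:cascade} prove the upper bound in Theorem~\ref{thm:exact}.

\section{Approximation on a single edge server}\label{sec:approx}

Fix $\alpha$, $\rho$ and $x$ as in Theorem~\ref{thm:approx}. The algorithm has two parts. Lanes give each job a scaled share of the clean capacity that it could add to an offline schedule. The job then buys reservations for the rest of its work, at marked-up prices. The markups pay for the carbon cost that the lanes incur above $1$ per unit.

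\subsection{Tracking the offline optimum}

For $\mu\in[1,\rho]$, let $G(\mu)=\{t:c(t)\leq\mu\}$. Let $F_j(\mu)$ be the largest total work of jobs $1,\dots,j$ that a unit-speed server can do during $G(\mu)$. Here each job $i$ receives at most $p_i$ units, within $W_i$, and precedence is ignored. Put $F_0=0$ and
\[
m_j(\mu)=F_j(\mu)-F_{j-1}(\mu)\in[0,p_j].
\]
The function $m_j$ is known when job $j$ arrives.

\begin{lem}\label{lem:marginal}
For each $\mu$, the amounts $m_1(\mu),\dots,m_n(\mu)$ fit the indicator function of $G(\mu)$. Moreover,
\[
\Oe\geq\sum_j\Bigl(p_j+\int_1^\rho(p_j-m_j(\mu))\,d\mu\Bigr).
\]
\end{lem}

\begin{proof}
Cut $G(\mu)$ into intervals at all window endpoints. Then $F_j(\mu)$ is the value of a maximum flow that goes from a source to these intervals, from each interval to the jobs $i\leq j$ whose windows contain it, and from the jobs to a sink. Source arcs have the interval lengths as capacities, and sink arcs have the job sizes.

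Start from a flow that gives $m_i(\mu)$ to each $i<j$. Add job $j$ and augment along shortest paths until the flow is maximum. No sink arc loses flow, and jobs $1,\dots,j-1$ together cannot receive more than $F_{j-1}(\mu)$. So their amounts do not change, and job $j$ receives $m_j(\mu)$. The first claim follows by induction.

An optimal schedule does at least $P-F_n(\mu)$ units of work outside $G(\mu)$. Its cost is therefore at least $P+\int_1^\rho(P-F_n(\mu))\,d\mu$, which is the second claim.
\end{proof}

\subsection{Lanes and reservations}

Put $a=1-1/\alpha$. For $\mu\in[1,\rho]$ define
\[
u(\mu)=\frac1{x(\mu-1+a)},\qquad
y_t(\mu)=\begin{cases}\dfrac{(c(t)-1)\,u(\mu)}{\mu+a-c(t)},&\mu\geq c(t),\\[2mm]0,&\mu<c(t).\end{cases}
\]
These will be the densities of lane capacity and of reserved capacity at level $\mu$. For $\mu\geq c(t)$ they satisfy
\begin{align}
u(\mu)+y_t(\mu)&=\frac1{x(\mu+a-c(t))},\label{eq:speed}\\
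(c(t)-1)\,u(\mu)+c(t)\,y_t(\mu)&=(\mu+a)\,y_t(\mu).\label{eq:pay}
\end{align}

Let $1=c_0<\dots<c_k=\rho$ list the values of $c$ together with $1$ and $\rho$. Both $G(\mu)$ and $m_j(\mu)$ are constant for $\mu\in[c_i,c_{i+1})$. For $i<k$, put
\[
\varphi_i(\theta)=\int_{[c_i,c_{i+1})\cap[1,\theta]}u(\mu)\,d\mu .
\]

\noindent\textbf{Algorithm:} Each time $t$ has a \emph{level}. Let $\ell_j(t)$ be its value after job $j$ has arrived, starting from $\ell_0\equiv1$. When job $j$ arrives, consider
\[
q_j(\theta)=\int_1^\theta u(\mu)m_j(\mu)\,d\mu,\qquad
b_j(\theta)=\int_{W_j}\int_{\ell_{j-1}(t)}^{\max\{\theta,\ell_{j-1}(t)\}}y_t(\mu)\,d\mu\,dt.
\]
Both functions are continuous, nondecreasing and zero at $\theta=1$. Let $\theta_j$ be the largest $\theta\in[1,\rho]$ with $q_j(\theta)+b_j(\theta)\leq p_j$, and write $q_j$ and $b_j$ for the values at $\theta_j$. Set $\ell_j=\max\{\theta_j,\ell_{j-1}\}$ on $W_j$, and $\ell_j=\ell_{j-1}$ elsewhere. Divide the job as follows.
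\begin{enumerate}
\item Give $\varphi_i(\theta_j)\,m_j(c_i)$ units to lane $i$, for each $i<k$. These amounts sum to $q_j$.
\item Reserve the rate $\int_{\ell_{j-1}(t)}^{\ell_j(t)}y_t(\mu)\,d\mu$ for job $j$ at each $t\in W_j$. This processes $b_j$ units.
\item Give the remaining $e_j=p_j-q_j-b_j$ units to lane $k$. By continuity, $e_j>0$ only if $\theta_j=\rho$.
\end{enumerate}
Let $\ell=\ell_n$. Jobs released after time $t$ do not affect $\ell(t)$, so this value is known at time $t$. Lane $i<k$ has rate $\varphi_i(\ell(t))$ on $G(c_i)$ and rate $0$ elsewhere. Lane $k$ has rate $1$.

\subsection{Proof of correctness}

\begin{lem}\label{lem:feasible}
The algorithm meets every deadline and has speed at most $\sigma(\alpha,\rho)+1$.
\end{lem}

\begin{proof}
Fix $i<k$. By Lemma~\ref{lem:marginal}, the amounts $m_j(c_i)$ have a unit-speed schedule in $G(c_i)$. Multiply the rate of each job $j$ in it by $\varphi_i(\theta_j)$. Since $\theta_j\leq\ell(t)$ on $W_j$, the total rate is at most $\varphi_i(\ell(t))$. So the amounts in lane $i$ fit its rate. Those in lane $k$ fit because the instance is feasible. By Lemma~\ref{lem:edf} the lanes meet all deadlines, and the reservations do so by construction.

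At time $t$, the rates of lanes $0,\dots,k-1$ sum to the integral of $u$ over $[c(t),\ell(t)]$, where this interval is empty if $\ell(t)<c(t)$. The reserved rates sum to the integral of $y_t$ over the same interval. By~\eqref{eq:speed}, the total rate is at most
\[
1+\int_{c(t)}^\rho\frac{d\mu}{x(\mu+a-c(t))}\leq1+\frac1x\ln\frac{\rho-1+a}{a}=1+\sigma(\alpha,\rho).\qedhere
\]
\end{proof}

Charge job $j$ the amount $\Gamma_j=q_j+(\theta_j+a)(p_j-q_j)$. We show that the charges cover the cost of the algorithm, and then compare them with the optimum.

\begin{lem}\label{lem:charge}
$\ALG\leq\sum_j\Gamma_j$.
\end{lem}

\begin{proof}
Lane $k$ costs at most $\rho\sum_je_j\leq\sum_j(\theta_j+a)e_j$. Paying $1$ for each unit of work in the other lanes costs $\sum_jq_j$. What remains at time $t$ is $c(t)-1$ per unit in those lanes and $c(t)$ per reserved unit. By~\eqref{eq:pay}, this is at most
\[
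\int_1^{\ell(t)}(\mu+a)\,y_t(\mu)\,d\mu\leq\sum_j(\theta_j+a)\int_{\ell_{j-1}(t)}^{\ell_j(t)}y_t(\mu)\,d\mu.
\]
The inequality holds because $\ell_j(t)=\theta_j$ whenever $\ell_j(t)>\ell_{j-1}(t)$. Integrating over $t$ gives $\sum_j(\theta_j+a)b_j$. Since $b_j+e_j=p_j-q_j$, the three bounds add up to $\sum_j\Gamma_j$.
\end{proof}

\begin{lem}\label{lem:job}
For every job $j$, we have $\Gamma_j\leq\alpha\bigl(p_j+\int_1^\rho(p_j-m_j(\mu))\,d\mu\bigr)$.
\end{lem}

\begin{proof}
Write $\theta=\theta_j$ and $f=m_j/p_j$, so that $0\leq f\leq1$. Put $\lambda=1+\int_1^\theta(1-f)$, which lies in $[1,\theta]$. It suffices to prove $\Gamma_j\leq\alpha\lambda p_j$.

The choice of $\lambda$ gives $\int_1^\lambda f=\int_\lambda^\theta(1-f)$. As $u$ is decreasing, it follows that $\int_1^\lambda uf\geq\int_\lambda^\theta u(1-f)$. Hence
\[
\frac{q_j}{p_j}=\int_1^\theta uf\geq\int_\lambda^\theta u=\frac{\ln\zeta}{x},
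\qquad\text{where }\zeta=\frac{\theta-1+a}{\lambda-1+a}.
\]
The function $\zeta\mapsto\zeta(1-\frac1x\ln\zeta)$ is largest at $\zeta=e^{x-1}$, where it equals $e^{x-1}/x=\alpha$. Therefore
\[
\frac{\Gamma_j}{p_j}=1+(\theta-1+a)\Bigl(1-\frac{q_j}{p_j}\Bigr)
\leq1+(\lambda-1+a)\,\zeta\Bigl(1-\frac{\ln\zeta}x\Bigr)
\leq1+\alpha(\lambda-1+a)=\alpha\lambda.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:marginal}, \ref{lem:charge} and~\ref{lem:job} give $\ALG\leq\alpha\Oe$. With Lemmas~\ref{lem:prec} and~\ref{lem:feasible}, this proves the upper bound in Theorem~\ref{thm:approx}.

\section{Online approximation with cloud outsourcing}\label{sec:cloud}

The jobs may now be infeasible on the edge server alone, and none can be split between the edge and the cloud. Assume $1\leq c\leq\rho$ and $\kappa_j\leq\rho p_j$, and put $\delta=\varepsilon/3$.

\medskip\noindent\textbf{Algorithm:} Keep a counter $N(t)$, initially $0$, and a surcharge $\beta(t)=\delta(2^{N(t)}-1)$. When job $j$ arrives, choose a finite union of intervals $B_j\subseteq W_j$ of length $p_j$ that minimizes $\Lambda_j=\int_{B_j}(c+\beta)$. If $|W_j|<p_j$, set $\Lambda_j=\infty$. Outsource $j$ if $\Lambda_j>\kappa_j$. Otherwise process it at a uniform rate on
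\[
B_j'=\{t\in B_j: c(t)+\beta(t)\leq\rho(1+\delta)/\delta\},
\]
and then increase $N$ by one on all of $B_j$.

\begin{lem}\label{lem:cloud}
This algorithm has speed at most $(1+\delta)\log_2(4\rho/\delta^2)$ and cost at most $(1+\varepsilon)\Oc$.
\end{lem}

\begin{proof}
A local job has $\Lambda_j\leq\rho p_j$. By Markov's inequality $|B_j'|\geq p_j/(1+\delta)$, so its rate is at most $1+\delta$. If it runs at time $t$, then on its arrival
\[
2^{N(t)}\leq1+\rho(1+\delta)/\delta^2\leq2\rho/\delta^2.
\]
Different jobs that run at $t$ saw different values of $N(t)$. There are thus at most $\log_2(4\rho/\delta^2)$ of them, which gives the speed bound.

Let $\beta^*$ be the final surcharge. If an optimal schedule runs job $j$ locally on a set $B$, then $\Lambda_j\leq\int_B(c+\beta^*)$. These sets are disjoint for different jobs, so
\[
\sum_j\min\{\kappa_j,\Lambda_j\}\leq\Oc+\int\beta^*.
\]
Let $A$ be the set of jobs that the algorithm keeps. Each $j\in A$ increases $\int\beta$ by $\int_{B_j}(\beta+\delta)=\Lambda_j-\int_{B_j}(c-\delta)$. Substituting, and using $c\geq1$, we get
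\[
\Oc\geq\sum_{j\notin A}\kappa_j+(1-\delta)\sum_{j\in A}\int_{B_j}c.
\]
The algorithm pays at most $(1+\delta)\int_{B_j}c$ for $j\in A$. Its ratio is at most $(1+\delta)/(1-\delta)\leq1+\varepsilon$.
\end{proof}

Lemmas~\ref{lem:prec} and~\ref{lem:cloud} prove the upper bound in Theorem~\ref{thm:cloud}.

\section{Lower bounds for online scheduling}\label{sec:lower}

We now extend the example from the introduction. The grid gets steadily dirtier and then has one clean slot. Each new job raises the optimum only by the cost of the slot that has just passed. The online algorithm can no longer use that slot, so it must keep deferring work.

\begin{lem}\label{lem:lower}
Let $0\leq c_0<\dots<c_k$ and $\alpha\geq1$, and put
\[
S=\sum_{i=1}^k\frac{c_i-\alpha c_{i-1}}{c_i-c_0}.
\]
Consider a possibly randomized algorithm of speed $s$ that is $\alpha$-competitive on independent unit jobs with a common deadline and carbon costs in $\{c_0,\dots,c_k\}$. In the edge-only problem, $s\geq1+S$. If each job may also be outsourced at a cost $\kappa\geq c_k$, then $s\geq S$.
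\end{lem}

\begin{proof}
The case $k=0$ is trivial. For $1\leq i\leq k$, let slot $i$ be $[i-1,i)$, with cost $c_i$. Let the last slot $[k,k+1)$ have cost $c_0$. For $1\leq i\leq k+1$, job $i$ has size $1$, release time $i-1$ and deadline $k+1$. Instance $J_n$ consists of the first $n$ jobs. Running job $n$ in the last slot and each earlier job $i$ in slot $i$ shows that $J_n$ is feasible, with optimum at most $c_0+\dots+c_{n-1}$.

Consider the edge-only problem first. The instances $J_n$ with $n\geq i$ look the same before time $i$. So the expected work done in slot $i$ is the same on all of them. Write it as $1-f_i$, where $f_i$ may be negative. On $J_n$ with $n\leq k$, the expected backlog at time $n$ is $f_1+\dots+f_n$, and it will cost at least $c_0$ per unit. Hence
\[
\sum_{i=1}^n\bigl(c_i(1-f_i)+c_0f_i\bigr)\leq\alpha\sum_{i=1}^nc_{i-1}.
\]
Equivalently,
\begin{equation}\label{eq:prefix}
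Q_n:=\sum_{i=1}^n\bigl((c_i-c_0)f_i-(c_i-\alpha c_{i-1})\bigr)\geq0\qquad(1\leq n\leq k).
\end{equation}
The weights $w_i=1/(c_i-c_0)$ are positive and decreasing. With $Q_0=0$, summation by parts gives
\[
\sum_{i=1}^kf_i-S=\sum_{i=1}^kw_i(Q_i-Q_{i-1})=w_kQ_k+\sum_{i=1}^{k-1}(w_i-w_{i+1})Q_i\geq0.
\]
On $J_{k+1}$, the last slot must hold the backlog and one more job. So $s\geq1+\sum_if_i\geq1+S$.

With a cloud, count the jobs outsourced during slot $i$ as work done in slot $i$. They cost at least $c_i$ each. Define $f_k$ on instance $J_k$, and count the jobs outsourced at or after time $k$ as work of slot $k$ as well. Then~\eqref{eq:prefix} still holds, and $\sum_if_i$ is the expected work done locally in the last slot of $J_k$. Hence $s\geq S$.
\end{proof}

The offline schedules above run the jobs in order of arrival, so the lemma also holds when the jobs form a chain. Stretching time shows that an additive constant in the definition of competitiveness would not affect it.

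\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exact}]
For each $m$, apply Lemma~\ref{lem:lower} with $\alpha=1$ to the costs $c_m<\dots<c_k$.
\end{proof}

For $\alpha>1$ we must choose the costs. We use a geometric sequence with a quadratic correction, which keeps the additive loss bounded even as $\alpha\to1$.

\begin{lem}\label{lem:chain}
For all $\alpha>1$ and $\rho>1$, there are costs $1=c_0<\dots<c_k\leq\rho$ for which $S>\sigma(\alpha,\rho)-2$.
\end{lem}

\begin{proof}
For $i\geq0$, put
\[
g_i=\frac{(i+1)(i+2)}2,\qquad V_i=e^{i(x-1)}g_i,\qquad c_i=\frac{1+(\alpha-1)V_i}{\alpha}.
\]
Then $c_0=1$, and the $c_i$ increase without bound. Let $k$ be the last index with $c_k\leq\rho$. Since $V_{k+1}>(\alpha\rho-1)/(\alpha-1)$,
\begin{equation}\label{eq:last}
x\,\sigma(\alpha,\rho)<(k+1)(x-1)+\ln g_{k+1}.
\end{equation}
For $i\geq1$ we have $V_i-1\geq e^{i(x-1)}(g_i-1)$ and $g_{i-1}/(g_i-1)=(i+1)/(i+3)$. Using $e^{x-1}=\alpha x$, we get
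\[
\frac{c_i-\alpha c_{i-1}}{c_i-1}=1-\frac{\alpha V_{i-1}}{V_i-1}\geq1-\frac1x\cdot\frac{i+1}{i+3}=\frac1x\Bigl(x-1+\frac2{i+3}\Bigr).
\]
The inequalities $\sum_{i=1}^h1/i\geq\ln h+\frac12$ and $(k+3)^2>2g_{k+1}$ give
\[
\sum_{i=1}^k\frac2{i+3}\geq2\ln(k+3)+1-\frac{11}3>\ln g_{k+1}+\ln2-\frac83>\ln g_{k+1}-2.
\]
Together with~\eqref{eq:last}, this yields
\[
xS>k(x-1)+\ln g_{k+1}-2>x\,\sigma(\alpha,\rho)-x-1.
\]
Dividing by $x>1$ proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:approx} and~\ref{thm:cloud}]
Apply Lemma~\ref{lem:lower} to the costs from Lemma~\ref{lem:chain}, taking $\kappa=\rho$ in the cloud case. For the last statement of Theorem~\ref{thm:cloud}, note that $x<3$ when $\alpha=1+\varepsilon\leq2$. For $\rho\geq2$ this gives $\sigma(1+\varepsilon,\rho)\geq\frac13\ln\frac{\rho}{2\varepsilon}$. Since also $s\geq1$, the speed is $\Omega(\log(\rho/\varepsilon))$.
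\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Round each carbon cost up to one of the $k$ values $\rho^{1/k},\rho^{2/k},\dots,\rho$. This multiplies costs by at most $\rho^{1/k}$. Each term of the sum in Theorem~\ref{thm:exact} is at most $1$, so speed $k$ matches the optimum for the rounded costs. This proves the upper bound.

For the lower bound, suppose that ratio $\alpha$ is achieved. Since $k+1-s\leq k$, we may assume $\alpha<\rho^{1/k}$. Apply Lemma~\ref{lem:lower} with $c_i=\rho^{i/k}$. Each term of $S$ is at least $1-\alpha\rho^{-1/k}$. Hence $s\geq1+k-k\alpha\rho^{-1/k}$, which rearranges to the claim.
\end{proof}

\section{Conclusions}

Even with a perfect carbon forecast, no fixed amount of extra speed gives an online scheduler the guarantees of~\cite{CDKR} on all instances. For the edge-only problem we found the required speed exactly for ratio $1$, and to within an additive $1$ for every larger ratio. Up to that precision, unit jobs competing for a single clean slot are already the worst case. The exact speed for ratios above $1$ remains open, as does the leading constant with cloud outsourcing. It would also be useful to know how much of this speed can be saved by an imperfect forecast of the workload.

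\end{document}
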